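# The Approximation Threshold of Template-Based Piecewise Affine Regression with Ordered Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the smallest piecewise affine (PWA) function fitting a data set can be approximated in polynomial time. Its regions are described by a template, may overlap, and are tested in order. When the regions are boxes in $m$ of the input variables, we determine the optimal exponent for every fixed $m\ge2$. Given $K$ data points in dimension $5m+2$, it is NP-hard to decide whether $K^{1/m+\delta}$ pieces fit the data exactly or $K^{1-\delta}$ pieces cannot fit them within a prescribed tolerance. A partition into disjoint boxes attains the matching ratio $O(K^{1-1/m})$. Thus, from data generated by $q$ pieces, one can efficiently recover a model with $O(q^m)$ pieces, but not one with $q^{m-\delta}$ pieces unless P = NP. For the rectangular template, the threshold is $K^{1/2}$ in the plane and $K^{1-\Theta(1/d)}$ in dimension $d$.

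## 1 Introduction

A PWA model explains input–output pairs $\{(x_k,y_k)\}_{k=1}^K$ by regions $H_1,\dots,H_q$, each carrying an affine map. Such models are used to identify hybrid systems and to simplify nonlinear ones, and in both uses one wants few pieces. Berger and Sankaranarayanan (2023) introduced *template-based* PWA (TPWA) models, whose regions have a prescribed shape. They gave an exact algorithm and proposed approximation algorithms as a direction for further work.

In their definition of a PWA function, a point lying in several regions is evaluated by the first one, as in an if–then–else program. Their algorithm optimizes over a smaller class, in which *every* region containing a data point must fit it. The difference can be large. On the grid $\{1,\dots,2n\}^m$, let $y=1$ if all coordinates are even and $y=0$ otherwise. A list of $mn$ slabs followed by one default region fits these data exactly. In the smaller class, any tolerance below $1/2$ requires $n^m$ boxes, because a box containing two ones contains three collinear points with values $1,0,1$.

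This paper determines how well the smallest TPWA *function* can be approximated. For boxes in $m$ variables, giving up the order costs a factor $O(K^{1-1/m})$. We prove that no polynomial-time algorithm improves this exponent unless P = NP (Section 3). This holds in fixed dimension and for noiseless data, even if the algorithm is granted an arbitrary fixed tolerance. Section 4 presents the reduction, and the supporting proofs are in the appendices.

### 1.1 Related work

Lauer (2015) proved that PWA regression is NP-hard, and Berger and Sankaranarayanan (2023) did the same for their template-based problem. Both reductions use unbounded dimension. For a fixed template, the latter problem is a set cover problem with polynomially many sets, so the greedy algorithm has ratio $1+\ln K$. Related planar covering problems are APX-hard (Bereg et al., 2012; Cardinal et al., 2021).

Ordered models with constant pieces are decision lists, which are hard to approximate when the number of features is unbounded (Hancock et al., 1996). The closest geometric work is that of Applegate et al. (2007) on ordered lists of rectangles that paint a given picture. They prove NP-hardness and give an $O(\mathrm{OPT}^{1/2})$-approximation. Our results show that for regression in the plane even the ratio $\mathrm{OPT}^{1-\delta}$ is out of reach.

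We reduce through small satisfying assignments of monotone circuits; for that problem, see Dinur and Safra (2004), Chlamtáč et al. (2023) and Guruswami et al. (2026). Our circuit combines two known ideas: encoding a witness by its neighborhood in a disperser (Umans, 1999), and taking a conjunction over perfect hash functions (Marx, 2013). The main lower bound is a strategy in a game resembling the existential pebble games of Kolaitis and Vardi (1995). The planar proof borrows the polynomial method for line percolation (Balister et al., 2018).

### 1.2 Approach at a glance

Read a model from its first piece to its last. Each piece deletes the data in its region, which is allowed only if the data remaining there fit one affine map. A piece is therefore blocked until earlier pieces have broken all infeasibility certificates in its region. This simulates a monotone circuit: a gate is a family of slabs that can be deleted once its predecessors have been. On a grid with $M^m$ cells, deleting by slabs costs about $M$ pieces, whereas deleting cell by cell costs about $M^m$.

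Two difficulties stand between this picture and the tight exponent. First, the circuit must be very large, or else a model could afford to pay for all of its inputs. Yet each cell may hold only $M^\delta$ data points. We therefore attach small circuits to subcubes of the grid and store in each cell only those of the subcubes containing it.

Second, a long box can lie in the slabs of $m-1$ unrelated gates. The lower bound must then follow several gates at once, in an order dictated by the model, and a choice made for one gate can become outdated while the others advance. We show that only a small fraction of the choices that matter can become outdated.

## 2 Problem Statement

The data are rational points $(x_k,y_k)\in\mathbb R^d\times\mathbb R^e$. A template $p$ defines the regions $H(c)=\{x:p(x)\le c\}$. For $m\le d$, we consider
$$p_m(x)=[x^1;\dots;x^m;-x^1;\dots;-x^m].$$
Its regions are boxes in the first $m$ coordinates, called the *guards*. The affine maps may use all $d$ coordinates. The case $m=d$ is the *rectangular* template. In a list of regions, the first one containing a point is said to *own* it.

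**Problem 1 (Ordered TPWA regression).** Given data, a template and $\epsilon\ge0$, find a shortest list of regions $H_1,\dots,H_q$ with affine maps $f_1,\dots,f_q$ such that every $x_k$ has an owner $H_i$ and $\|y_k-f_i(x_k)\|_\infty\le\epsilon$.

We consider only feasible instances and write $q^*(\epsilon)$ for the optimum.

## 3 Computational Complexity

The upper bound comes from a standard dynamic program (Appendix A).

**Proposition 2 (Approximation by partitions).** For fixed $m$ and the template $p_m$, one can compute in polynomial time a solution with disjoint regions and at most
$$\min\{K,(2q^*(\epsilon)+1)^m\}\le 3K^{1-1/m}q^*(\epsilon)$$
pieces.

Our main result shows that the exponents are optimal.

**Theorem 3 (Tight inapproximability).** Fix $m\ge2$, $\delta>0$ and $\epsilon\ge0$. For the template $p_m$ with $d=5m+2$ and $e=1$, it is NP-hard to distinguish between
$$q^*(0)\le K^{1/m+\delta}\qquad\text{and}\qquad q^*(\epsilon)\ge K^{1-\delta}.\tag{1}$$

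Here and below, $\delta$ is small enough that the two cases are disjoint.

**Theorem 4 (Rectangular templates).** For the rectangular template with $e=1$ and fixed $\delta>0$, the gap problem (1) is NP-hard in each of the following settings:

- (a) $d\ge12$, $m=\lfloor(d-2)/5\rfloor$, and any fixed $\epsilon\ge0$;
- (b) $d=m=2$, outputs in $\{0,1\}$, and any $0\le\epsilon<1/2$.

Theorem 4 is proved in Appendices D and E. In (b), the range of $\epsilon$ is optimal, since the constant $1/2$ has error $1/2$.

**Corollary 5.** In the settings of Theorems 3 and 4, and for any $\gamma>0$, no polynomial-time algorithm has ratio $K^{1-1/m-\gamma}$ or always returns $O(q^*(0)^{m-\gamma})$ pieces, unless P = NP.

Indeed, for small $\delta$ and large $K$, either guarantee would give fewer than $K^{1-\delta}$ pieces in the first case of (1).

## 4 Reduction from Satisfiability

### 4.1 Replacing affine maps by labels

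A *labelled instance* is a finite set of *locations* in $\mathbb Z^m$, where each location $\lambda$ has a nonempty set $\Lambda(\lambda)$ of at most $2m+1$ labels. A list of boxes, each with one label, is *valid* if every location $\lambda$ has an owner whose label is in $\Lambda(\lambda)$.

**Lemma 6 (Realization of labels).** For fixed $m$ and $\epsilon$, a labelled instance can be converted in polynomial time into data with $d=5m+2$ and $e=1$. There are between $2$ and $8m+4$ data points per location. For the template $p_m$, both $q^*(0)$ and $q^*(\epsilon)$ equal the length of a shortest valid list.

See Appendix B for the proof.

### 4.2 A gap circuit

Our monotone circuits have OR gates of fan-in one or two and AND gates of any fan-in. An empty AND is true. A circuit *accepts* a set $S$ of inputs if it outputs $1$ when exactly the inputs in $S$ are $1$.

For a set $\Phi$ of AND gates, let $\mathrm{val}_\Phi$ be the evaluation in which all inputs are $1$ and the gates of $\Phi$ are forced to $0$. Let $\mathrm{val}_{\Phi,z}$ be the evaluation in which the input $z$ is also set to $0$. Write $\Sigma=\{0,\dots,\Delta-1\}$.

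**Lemma 7 (Gap circuit).** Fix $\alpha\in(0,1)$ and positive integers $w,c,R$. There is a constant $A$ with the following property. Given a formula $\varphi$ and an integer $\Delta\ge(|\varphi|+1)^A$, one can build in time polynomial in $\Delta$ a monotone circuit $C$, with input set $\Sigma^w$ and at most $\Delta^{6(c+w)}$ gates and wires, such that:

- (a) If $\varphi$ is satisfiable, then $C$ accepts a set of at most $\Delta^\alpha$ inputs.
- (b) If $\varphi$ is unsatisfiable, then for every family $\mathcal X$ of at most $\Delta^c$ input sets, each of size at most $\Delta^{w-\alpha}$, there is a set $\Phi$ of AND gates such that:
  - (i) the output has $\mathrm{val}_\Phi=0$;
  - (ii) for every $g\in\Phi$ and any collection of at most $R$ members of $\mathcal X$, there are an input $z$ outside their union and a predecessor $h$ of $g$ with $\mathrm{val}_{\Phi,z}(h)=0$.

In particular, if $\varphi$ is unsatisfiable, then $C$ rejects every set of at most $\Delta^{w-\alpha}$ inputs.

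The proof is in Appendix C. The point of (b) is that $\Phi$ is chosen before we know which members of $\mathcal X$ must be avoided.

### 4.3 The instance

Let $s$ be a sufficiently large constant multiple of $m$, and set
$$N=s^4,\quad w=s^2,\quad c=s^3+1,\quad \alpha=1/N,\quad R=2^w(2N+1)^N.$$
Apply Lemma 7, with $\Delta$ polynomial in $|\varphi|$ and large compared with all constants. In this section, constants hidden in exponents depend only on $m$.

**Sites and nodes.** A *site* is a vector $a\in\Sigma^N$. The indices $1,\dots,N$ are called *digits*. We split them into $m$ ordered groups of size $N/m$, and $a^j$ denotes the part of $a$ in group $j$. A *path* $I$ is a sequence of distinct digits. A *node* is a pair $(I,v)$ with $v\in\Sigma^{|I|}$, and it represents the sites with $a_I=v$.

**The large circuit.** Each node has an AND gate $\mathrm{out}(I,v)$. For every set $D$ of $w$ digits outside $I$, the node also has a copy of $C$, whose inputs we index by $z\in\Sigma^D$. In this copy, the input $z$ is replaced by the gate
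$$\bigwedge_{i\in D}\mathrm{out}(Ii,vz_i),$$
where juxtaposition means appending. The predecessors of $\mathrm{out}(I,v)$ are the outputs of these copies. There are none if fewer than $w$ digits remain. Let $\top$ be the out gate of the empty node.

An AND gate $g$ has one *rule*, with head $g$ and with all predecessors of $g$ as body. An OR gate has one rule for each predecessor, with that predecessor as body. The labels are the rules and one extra label $\star$.

The *type* of a gate is its description with $v$ omitted. There are $\Delta^{O(s^3)}$ types. A type $\tau$ with path $I$ and a site $a$ determine a gate $\tau(a)$, by taking $v=a_I$.

**Locations.** A location $\lambda$ consists of a site $a$ and, for each axis $j\le m$, a type $\tau_j$ and a flag $\iota_j\in\{\mathrm{on},\mathrm{off}\}$. If $I_j$ is the path of $\tau_j$, then the $j$th coordinate of $\lambda$ is the lexicographic rank of the word
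$$(a^j,\ \tau_j,\ a_{I_j},\ \iota_j).\tag{2}$$
Axis $j$ *carries* the gate $\tau_j(a)$ if its flag is on. The set $\Lambda(\lambda)$ contains:

- every rule whose head is carried by $\lambda$ and whose body contains no gate carried by $\lambda$;
- the label $\star$, unless $\lambda$ carries $\top$.

This set has at most $2m+1$ elements. It is nonempty, since it contains $\star$ if no gate is carried, and otherwise contains the rules of the topologically earliest carried gate. The data set given by Lemma 6 has size
$$\Delta^N\le K\le\Delta^{N+O(s^3)}.\tag{3}$$

### 4.4 Satisfiable formulas

**Lemma 8.** If $\varphi$ is satisfiable, there is a valid list of $\Delta^{N/m+O(s^3)}$ boxes.

*Proof.* The locations carrying a gate $g$ are exactly those in a union of at most $m\Delta^{N/m}$ slabs, one for each axis $j$ and each value of $a^j$. To *fire* $g$, append these slabs to the list, labelled by a rule with head $g$ whose body has already been fired. Every location they own carries $g$ and no previously fired gate, so it admits this label.

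Let $S$ be the set from Lemma 7(a). Call $(I,v)$ active if every entry of $v$ occurs in some vector of $S$. Process the active nodes by decreasing path length. In each copy of $C$ at such a node, fire in topological order the gates that are true on $S$. This is possible for an input $z\in S$, because its predecessors are out gates of active nodes. Then fire the out gate of the node.

At most $(w\Delta^\alpha)^N=w^N\Delta$ gates of each type are fired, and the last gate fired is $\top$. One further box labelled $\star$ takes all remaining locations. ∎

### 4.5 Unsatisfiable formulas

Assume that $\varphi$ is unsatisfiable, and fix a valid list of $q$ boxes.

Consider lexicographically ordered words of length at most $\ell$, over alphabets of size at most $Q$. Any interval of them is a disjoint union of at most $2\ell Q$ sets, each consisting of all words with a given prefix. We can therefore replace each box, keeping its label and its place in the list, by $\Delta^{O(s^3)}$ *elementary* boxes. Such a box prescribes one prefix of (2) on each axis.

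An elementary box *fixes* a digit $i$ if the symbol $a_i$ occurs in one of its prefixes, in either part of (2) that comes from $a$. The other digits are *free*. An axis is *pinned* if its prefix is a whole word, and *open* if its prefix is shorter than $N/m$. A box with a free digit has an open axis.

Call a box *small* if it has fewer than $s^3$ free digits. Let $Z$ be the set of sites having a location in a small box. Then
$$|Z|\le q\,\Delta^{O(s^3)}.\tag{4}$$

**Lemma 9.** $|Z|\ge2^{-N}\Delta^{N-1-ms^3}$.

*Proof.* Suppose not. We construct an infinite sequence of locations $\lambda_0,\lambda_1,\dots$, each owned by an earlier box than its predecessor, which is absurd. Step $t$ turns $\lambda_t$ into $\lambda_{t+1}$.

For an assignment $\kappa$ of symbols to some digits, let $\rho(\kappa)$ be the fraction of sites extending $\kappa$ that belong to $Z$. Averaging the sum over all $2^N$ restrictions of a site shows that some site has
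$$\rho(\kappa)\le2^N|Z|\Delta^{-N}<\Delta^{-1-ms^3}\tag{5}$$
for each of its restrictions $\kappa$. Let $\lambda_0$ be a location at this site with all flags off.

**Invariant.** The gate on each axis that is on will be of one of two kinds.

- It is an out gate, and at least $s^3-1$ digits lie outside its path.
- It belongs to a copy of $C$ and is tagged with a *session*, which records that copy and a set $\Phi$. It may also be tagged with an input $z$. It has $\mathrm{val}_{\Phi,z}=0$ if it has such a tag, and $\mathrm{val}_\Phi=0$ otherwise.

Tags disappear when an axis is switched off or overwritten. A session is *alive* at time $t$ if it tags some axis of $\lambda_t$. At most $m$ sessions are alive at once. A session will be created once and then passed from gate to gate, so its lifetime is an interval.

**One step.** Suppose that the current site is outside $Z$. Let $H$ be the owner of $\lambda_t$ and let $\mu\in\Lambda(\lambda_t)$ be its label. Since $H$ is not small, it has an open axis, on which we may put any type and flag without leaving $H$. We find $\lambda_{t+1}\in H$ with $\mu\notin\Lambda(\lambda_{t+1})$. Its owner must then precede $H$.

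1. If $\mu=\star$, put $\top$ on the open axis.
2. If $\mu$ is a rule whose head is carried by no pinned axis, switch off all axes carrying that head.

Otherwise, take a pinned axis carrying the head $g$ of $\mu$, together with its tags. We put a gate $h$ from the body of $\mu$ on the open axis.

3. If $g=\mathrm{out}(I,v)$, create a new session by choosing $D$ and $\Phi$ as described below. Let $h$ be the output of the copy indexed by $D$.
4. If $g\in\Phi$, use Lemma 7(b)(ii) to *draw* an input $z$ as described below. Let $h$ be the resulting predecessor, tagged with the same session and with $z$.
5. If $g\notin\Phi$ is a non-input gate of its copy, the body of $\mu$ contains a gate $h$ of value $0$. Give it the tags of $g$.
6. If $g$ is an input of its copy, it is the input $z$ in its tag. Choose a digit $i\in D$ that is free in $H$. Switch off every axis whose path contains $i$, set $a_i:=z_i$, and take $h=\mathrm{out}(Ii,vz_i)$.

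Case 6 stays in $H$, because every changed symbol or flag lies beyond the prescribed prefixes. The other axes that remain on keep their gates. Moreover, $H$ fixes all of $I$ and has at least $s^3$ free digits, so at least $s^3-1$ digits lie outside $Ii$. Hence all cases preserve the invariant.

It remains to specify the choices, to find the digit in Case 6, and to show that the site never enters $Z$.

**Choice of $D$.** When a session is created at a node with path $I$, let $\mathcal B$ consist of all complements of sets of the form
$$I\cup P_1\cup\dots\cup P_m\cup E_1\cup\dots\cup E_m.$$
Here $P_j$ is an initial segment of digit group $j$, and each $E_j$ is an initial segment of one of the $m$ current paths. Thus $|\mathcal B|\le m^m(N+1)^{2m}$.

Call a digit eligible if it lies outside $I$ and outside the sets $D$ of all sessions currently alive. There are at least $s^3-1-ms^2\ge w$ eligible digits. We choose $w$ of them so that
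$$|D\cap B|>m\quad\text{for every }B\in\mathcal B\text{ with }|B|\ge s^3.\tag{6}$$
To see that this is possible, note that each such $B$ contains at least $s^3/2$ eligible digits. For a uniformly random $D$, the variable $|D\cap B|$ is hypergeometric with mean at least $s/2$. It is at most $s/4$ with probability at most $\exp(-s/16)$. A union bound gives (6) for large $s$.

By construction, sessions that are alive at the same time have disjoint sets $D$.

**The digit in Case 6 exists.** Let the session of $g$ have been created at step $t_0$, with path $I$ and set $D$. While it is alive, every current path has the form $I'I''$, where:

- $I'$ is empty or is a path of $\lambda_{t_0}$;
- a digit of $D$ can occur in $I''$ only at position $|I|+1$ of the whole path.

This follows by induction. A new path is empty, is copied, or is extended in Case 6. An extension by our session occurs at position $|I|+1$. An extension by another session uses a digit outside $D$.

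Let $B$ consist of the digits outside $I$ that $H$ fixes neither through a part $a^j$ nor through one of the parts $I'$. Then $B\in\mathcal B$, and $B$ contains all free digits of $H$. By (6), it contains more than $m$ digits of $D$. At most $m$ of these lie in the parts $I''$, so one of them is free.

**Choice of $\Phi$ and of the draws.** The *pool* at time $t$ is the set of symbols occurring in the site of $\lambda_t$ or in its tags $z$. It has at most $N+mw\le2N$ elements. For a partial assignment $\kappa$ and a set $D'\subseteq D$ disjoint from its domain, let
$$X(\kappa,D')=\{z\in\Sigma^D:\rho(\kappa\cup z|_{D'})>\Delta^\alpha\rho(\kappa)\}.$$
By Markov's inequality, $|X(\kappa,D')|\le\Delta^{w-\alpha}$.

When creating a session, call $(\kappa,D')$ *anticipated* if at most $s^3$ entries of $\kappa$ lie outside the current pool. There are at most $2^w(2N+2)^N\Delta^{s^3}\le\Delta^c$ anticipated pairs. Obtain $\Phi$ by applying Lemma 7(b) to their sets $X(\kappa,D')$.

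At a later draw in this session, avoid $X(\kappa,D')$ for every anticipated pair in which all entries of $\kappa$ lie in the pool at the time of the draw. There are at most $R$ such pairs, so Lemma 7(b)(ii) applies.

**The site stays outside $Z$.** Let $a$ be the site at any time $T$. Let $J_0$ be the set of digits that have never been written. Every other digit was last written, in Case 6, from a vector $z$ produced by some draw. Group these digits by draw into nonempty sets $J_1,\dots,J_r$, with draw times $t_1<\dots<t_r$. Put $\kappa_i=a|_{J_0\cup\dots\cup J_i}$.

The symbols of $a|_{J_i}$ are in the pool throughout $[t_i+1,T]$, first in a tag and then in the site. Those of $a|_{J_0}$ are always in the pool.

Call a session *long* if more than $s^3$ digits of $a$ have their draw time in its lifetime. Each draw time lies in at most $m$ lifetimes, so there are at most $mN/s^3=ms$ long sessions. A session writes only digits of its own set $D$. Hence the groups $J_i$ drawn by long sessions contain at most $msw=ms^3$ digits in total. For these groups we use the trivial bound
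$$\rho(\kappa_i)\le\Delta^{|J_i|}\rho(\kappa_{i-1}).$$

Now suppose that $J_i$ was drawn by a session that is not long. An entry of $\kappa_{i-1}$ that was outside the pool when this session was created must have been drawn during its lifetime. There are at most $s^3$ such entries, so $(\kappa_{i-1},J_i)$ was anticipated. All entries of $\kappa_{i-1}$ were in the pool at time $t_i$. The draw therefore avoided $X(\kappa_{i-1},J_i)$, which gives
$$\rho(\kappa_i)\le\Delta^\alpha\rho(\kappa_{i-1}).$$

Multiplying these bounds and using (5), we obtain
$$\rho(a)\le\rho(\kappa_0)\,\Delta^{\alpha N+ms^3}<1.$$
Thus $a\notin Z$. The sequence continues forever, a contradiction. ∎

*Proof of Theorem 3.* For fixed $s$, the construction takes polynomial time. If $\varphi$ is satisfiable, Lemmas 6 and 8 give $q^*(0)\le\Delta^{N/m+O(s^3)}$. Otherwise, Lemmas 6 and 9 together with (4) give $q^*(\epsilon)\ge\Delta^{N-O(s^3)}$. Since $N=s^4$, the bounds (3) yield (1) for sufficiently large $s$. ∎

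## Conclusion

Ordering the regions of a TPWA model can shrink it from about $q^m$ pieces to $q$. We have shown that in the worst case no polynomial part of this saving can be obtained efficiently, unless P = NP. The restricted class of Berger and Sankaranarayanan (2023) therefore loses nothing in the worst-case approximation exponent. For the rectangular template in dimension $d\ge3$, our upper and lower exponents do not coincide, and the exact value remains open.

## Appendix A. Proof of the Upper Bound

*Proof of Proposition 2.* Boxes cut out $O(K^{2m})$ subsets of the data. Give a nonempty such subset cost $1$ if one affine map fits it, which is decided by linear programming. Otherwise, its cost is the least total cost of two nonempty parts obtained by thresholding one guard. Dynamic programming finds an optimal recursive partition. The bounding boxes of its parts are disjoint, and there are at most $K$ of them.

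An ordered solution with $q$ boxes divides the sorted values of each guard into at most $2q+1$ runs. All data in a cell of the resulting grid have the same owner, so one affine map fits them. The grid is a recursive partition, and hence the algorithm uses at most $(2q+1)^m$ pieces. Finally, $\min\{K,(3q)^m\}\le3qK^{1-1/m}$. ∎

## Appendix B. Realization of Labels

*Proof of Lemma 6.* Number the labels by distinct positive integers, and put $\ell=2m+1$. Identify the last $2\ell$ input coordinates with a polynomial $\xi(X)$ of degree less than $2\ell$. Let $P_\lambda=\prod_{\mu\in\Lambda(\lambda)}(X-\mu)$. At the guard value $\lambda$, place the data
$$(\xi,y)=\pm(1,Y)\qquad\text{and}\qquad(\xi,y)=\pm(X^iP_\lambda,0),\quad 0\le i<2\ell-|\Lambda(\lambda)|.$$
Here $L$ is an integer bounding the absolute values of all coefficients, $\Omega=2\ell(2\ell)!L^{2\ell}$, and $Y$ is an integer larger than $\epsilon(1+\Omega)$. Symmetric pairs of data points also appear in the reduction of Berger and Sankaranarayanan (2023).

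If $\mu\in\Lambda(\lambda)$, the linear map $\xi\mapsto Y\xi(\mu)$ fits the data at $\lambda$ exactly. A valid list thus gives an exact model of the same length.

Conversely, suppose that one affine map fits the data at several locations within $\epsilon$. Let $\theta$ be its linear part in $\xi$, and let $\Xi$ be the set of polynomials $X^iP_\lambda$ at these locations. Subtracting the constraints of each symmetric pair gives $|\theta(1)-Y|\le\epsilon$ and $|\theta(\xi)|\le\epsilon$ for all $\xi\in\Xi$. If $1$ were in the span of $\Xi$, Cramer's rule would give $|\theta(1)|\le\epsilon\Omega$, contrary to the choice of $Y$.

Some nonzero linear functional therefore vanishes on $\Xi$. For each of our locations $\lambda$, it vanishes on all multiples of $P_\lambda$ of degree less than $2\ell$. It is thus a combination of the evaluations at the labels in $\Lambda(\lambda)$. Any $2\ell$ distinct evaluations are linearly independent, so all these combinations have the same nonempty support. Hence the locations share a label. Applying this to the locations owned by each piece gives a valid list. ∎

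## Appendix C. Construction of the Gap Circuit

We use the following result of Guruswami, Umans and Vadhan (2009, Theorem 1.3). Fix $\beta>0$. For all $L\le U$ and $\eta>0$, there is a map $\Gamma:[U]\times[B]\to[V]$, computable in time polynomial in the length of its input, with
$$B=O\big((\log U\log L/\eta)^{1+1/\beta}\big),\qquad V\le B^2L^{1+\beta},$$
such that any $L$ elements of $[U]$ have together at least $(1-\eta)BL$ images.

*Proof of Lemma 7.* Let $\varphi$ have $\nu\ge1$ variables. Identify a binary string of length at most $\nu$ with the integer obtained by prefixing a $1$. The empty string is then $1$, and the extensions of $u$ are $2u$ and $2u+1$.

Take $L=\lceil\Delta^{w-\alpha/2}\rceil$, $U=2^{\nu+1}L$, $\eta=1/(2R)$ and $\beta=\alpha/(4w)$. For $A$ large enough, $V\le\Delta^w$ and $\nu B\le\Delta^\alpha$. We regard the values of $\Gamma$ as inputs in $\Sigma^w$, and write $x_z$ for the input $z$.

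**The circuit.** Let $\mathbf 0$ be the AND of all inputs. We use it in place of the constant false. The *code* of $u$ consists of its $\nu+1$ bits and their complements. By De Morgan's laws, a circuit for a predicate $P(u)$ yields a monotone circuit $[P]$ that computes $P(u)$ from the code of $u$. After conjunction with the OR of all its input wires, $[P]$ also returns $0$ on the zero vector.

Let $\pi$ range over the first $(\nu+1)\Delta^{2(c+w)}$ primes. For $0\le t\le\nu$ and each residue $r$ modulo $\pi$, we define a *register* $W_{\pi,t,r}$ of $2(\nu+1)$ wires. At level $t=0$, the register with $r=1$ holds the code of the empty string, and the others are zero. For $t<\nu$ and $b\in\{0,1\}$, define
$$T_{\pi,t,r,b}=\bigwedge_{i\in[B]}\ \bigvee_{z\in\Sigma^w}\Big([\Gamma(2u+b,i)=z](W_{\pi,t,r})\wedge x_z\Big).$$
Wire $j$ of $W_{\pi,t+1,r'}$ is
$$\bigvee_{(r,b):\ 2r+b\equiv r'}\Big(T_{\pi,t,r,b}\wedge[\text{bit $j$ of the code of $2u+b$ is }1](W_{\pi,t,r})\Big).$$
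The output is
$$\bigwedge_\pi\bigvee_r[u\text{ satisfies }\varphi](W_{\pi,\nu,r}).$$
Large disjunctions are implemented by binary trees. The size is $\Delta^{4c+5w}(|\varphi|+\log\Delta)^{O(1)}$, which is at most $\Delta^{6(c+w)}$ for large $A$.

**Part (a).** Let $S$ contain $\Gamma(u,i)$ for all $i$ and all nonempty prefixes $u$ of a satisfying assignment. Then $|S|\le\nu B$. By induction and monotonicity, for every $\pi$ and every prefix $u$ of length $t$, the register $W_{\pi,t,u\bmod\pi}$ dominates the code of $u$. Hence $C$ accepts $S$.

**Part (b).** Call $u$ *heavy* for $X\in\mathcal X$ if $\Gamma(u,i)\in X$ for at least $B/R$ indices $i$. Fewer than $L$ strings are heavy for $X$. Indeed, $L$ such strings would have at most
$$|X|+(1-1/R)BL<(1-\eta)BL$$
images.

Let $\mathcal L$ consist of the empty string and all strings heavy for some member of $\mathcal X$. Then $|\mathcal L|\le\Delta^{c+w}$. The difference of two distinct strings has at most $\nu+1$ prime factors. One of our primes $\pi$ therefore gives distinct residues to all members of $\mathcal L$.

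Let $\mathcal P$ be the set of strings all of whose prefixes, including the string itself, lie in $\mathcal L$. Let $\Phi$ consist of $\mathbf 0$ and the gates $T_{\pi,t,u\bmod\pi,b}$ for which $u\in\mathcal P$ has length $t<\nu$ and $2u+b\notin\mathcal L$.

Under $\mathrm{val}_\Phi$, induction on $t$ shows that $W_{\pi,t,r}$ holds the code of the unique member of $\mathcal P$ with length $t$ and residue $r$, and is zero if there is none. Since $\varphi$ is unsatisfiable, the output is $0$. This proves (i).

For (ii), consider $T_{\pi,t,u\bmod\pi,b}\in\Phi$. The string $2u+b$ is heavy for none of the given sets, so some $z=\Gamma(2u+b,i)$ lies outside their union. Under $\mathrm{val}_{\Phi,z}$, the register is dominated by the code of $u$. In the $i$th disjunction, only the term indexed by $z$ can have a true first factor, and its second factor is false. This disjunction is the required predecessor. For the gate $\mathbf 0$, take any input outside the union, which exists because $R\Delta^{w-\alpha}<\Delta^w$.

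Finally, take $\mathcal X=\{X\}$. By (ii), monotonicity and induction in topological order, every gate of $\Phi$ is false on the input set $X$. By (i), $C$ rejects $X$. ∎

## Appendix D. Rectangular Templates in Higher Dimension

*Proof of Theorem 4(a).* Start from the data of Theorem 3, with guards in $\{1,\dots,W\}^m$ and all other coordinates in $[-L,L]$. Let $\psi(\lambda)=\sum_j\lambda_jW^{m-j}$, which orders the locations lexicographically. Add $3L\psi(\lambda)$ to every non-guard coordinate. This invertible linear change preserves both the guards and affine fits. Pad with zero coordinates up to dimension $d$. Every solution for $p_m$ gives a rectangular solution of the same length.

Conversely, consider a rectangular solution with $q$ pieces. The shifted coordinates of the data at $\lambda$ lie in $[3L\psi(\lambda)-L,\,3L\psi(\lambda)+L]$, and these intervals are pairwise disjoint. At most $2dq$ of them contain an endpoint of a side of a rectangle. Give each corresponding location its own exact piece at the start of the list.

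On the remaining locations, a rectangle acts as the intersection of a guard box with an interval of values of $\psi$. This is a union of at most $2m$ guard boxes. We obtain a solution for $p_m$ with at most $(2d+2m)q$ pieces. The constant factor is absorbed by starting from a smaller $\delta$. ∎

## Appendix E. Rectangular Templates in the Plane

*Proof of Theorem 4(b).* Fix a large integer $n$. Apply Lemma 7 with $w=c=R=1$, $\alpha=1/n$ and a prime $\Delta>2n$ of polynomial size. Identify $\Sigma$ with $\mathbb F_\Delta$. Constants hidden in exponents are now absolute.

Sites are vectors $a\in\Sigma^n$. Let $G=(1/(i+j))_{i,j\le n}$ be a Cauchy matrix over $\mathbb F_\Delta$. All its minors are nonzero, so any $n$ of the $2n$ linear forms $a_i$ and $(Ga)_i$ are independent.

**The data.** For each level $t=0,\dots,n-1$, take a copy of the gates of $C$, with output $u_t$. Add a single gate $u_n$ at level $n$. At a site $a$, gates have the following *clauses*:

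- An OR of $h$ and $h'$, possibly equal, has the clause $(h,h')$.
- An AND has a clause $(h,h)$ for each predecessor $h$.
- The input $z$ at level $t$ has the clause $(u_{t+1},u_{t+1})$ if $a_{t+1}=z$, and no clause otherwise.
- The gate $u_n$ has the clause $(u_0,u_0)$.

For $i\in\{0,1,2\}$ and a gate $g$ of level $t$, define the *column* $(Ga,i,g)$. For each *band* $b\in\Sigma^n$, also define the *row* $(b,i,g,a_1,\dots,a_t)$. Rank rows and columns lexicographically. When $a$ and $b$ are understood, we abbreviate both to $(i,g)$.

For every band, site and gate $g$, and all $i,i'\in\{0,1,2\}$, create:

- an *output point* in row $(i,g)$ and column $(i',g)$, with $y=i\bmod2$;
- for each clause $(h,h')$ of $g$, a *clause point* in row $(i,g)$, with $y=i'\bmod2$. Its column is $(i',h)$ if $i'\ne1$, and $(1,h')$ if $i'=1$.

A point with column rank $X$ and row rank $Y$ is placed at
$$x=(X,\ WY+2X+o),\qquad W=2X_{\max}+2,$$
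where $o=1$ for clause points and $o=0$ for output points. We have $\Delta^{2n}\le K\le\Delta^{2n+O(1)}$.

The three points of one clause in a row are collinear, with values $0,1,0$ in order. So are the three output points of a column within one band. Each such triple is an infeasibility certificate for $\epsilon<1/2$.

**Satisfiable formulas.** We describe a list by the points that it successively deletes. Once the output points of a column have been deleted, the rest of that column has constant value and can be deleted by one piece.

A row can be deleted by one piece whenever its remaining clause points have a common value, because $o=x^2-2x^1-WY$ is affine on that row. For an OR gate, this holds once the columns of either predecessor have been deleted at the sites of the row. For any gate, it holds once this has been done for all gates in its clauses.

Let $S$ be an accepted set with $|S|\le\Delta^{1/n}$. At the sites in $S^n$, delete the points in the rows of $u_n$ individually, and then delete the columns of $u_n$. For $t=n-1,\dots,0$, go through the level-$t$ gates that are true on $S$ in topological order. Delete their rows, and then their columns, wherever $(a_1,\dots,a_t)\in S^t$. At the end, all columns of $u_0$ have been deleted.

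Now go through all gates, starting with $u_n$ and proceeding by decreasing level and in topological order. When $g$ is reached, all its clause points are gone. For each $b$ and $i$, all rows with prefix $(b,i,g)$ can therefore be deleted together by one constant piece. Then delete all columns of $g$.

This removes all data with exact fits. Each gate costs $O(\Delta^{n+1})$ pieces, so $q^*(0)\le\Delta^{n+O(1)}$.

**Unsatisfiable formulas.** Consider a solution with $q$ pieces. The second coordinate orders the points by row and then by column. On the data, a rectangle is thus a union of at most three products of a row interval and a column interval. As in Section 4.5, refine the list into $q\Delta^{O(1)}$ products of prefix sets.

Call such a product *small* if all its data come from a single band and a single site. There is a band $b$ for which the set $Z$ of sites met by small products has size at most $q\Delta^{-n+O(1)}$. Put $\ell=\lfloor\Delta^{1-1/n}/n^2\rfloor$. We show that
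$$|Z|\ge\binom{\ell+n}{n}\ge\frac{\Delta^{n-1}}{n^{2n}\,n!}.$$
This gives $q\ge\Delta^{2n-O(1)}$, which proves the theorem for large $n$.

Suppose that the first inequality fails. Then a nonzero polynomial $P$ of total degree at most $\ell$ vanishes on $Z$. Call $a$ *good* if $P(a)\ne0$. Good sites exist because $\ell<\Delta$.

For $r\ge0$ and $0\le r'\le t<n$ with $r+r'<n$, choose a vector $v=v_{r,r',t}$ such that
$$(Gv)_1=\dots=(Gv)_r=0,\qquad v_1=\dots=v_{r'}=0,\qquad v_{t+1}=1.$$
It exists because these forms are independent. For good $a$, let $S_t(a)$ be the set of $z$ for which
$$P\big(a+(z-a_{t+1})v_{r,r',t}\big)=0$$
for some $r,r'$. On each of these lines, $P$ is a nonzero polynomial of degree at most $\ell$. Hence $|S_t(a)|\le n^2\ell\le\Delta^{1-1/n}$, and $C$ rejects $S_t(a)$. Also, $a_{t+1}\notin S_t(a)$.

Call a level-$t$ gate *false at $a$* if it evaluates to $0$ on $S_t(a)$, and declare $u_n$ false. All of $u_0,\dots,u_n$ are then false at every good site. The *core* consists of the points of band $b$ at good sites whose row gate and column gate are both false. It is nonempty.

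Let $H$ be the first product containing a core point, and let $a$ be the site of that point. Then $H$ is not small, and it owns all core points that it contains. We find a certificate among them.

If the row prefix of $H$ does not extend beyond the band index, then $H$ contains the three output points of our point's column in band $b$. They belong to the core.

Otherwise, $H$ lies in band $b$ and meets at least two sites. Its column prefix then prescribes only the first $r<n$ entries of $Ga$. Its row prefix prescribes the first $r'\ge0$ entries of $a$, where $r'$ is at most the level $t$ of our point's row gate $g$. Since two sites satisfy these equations, $r+r'<n$. Let $(i,g)$ be the row of our point. At every site satisfying the equations, $H$ contains all points of band $b$ in the row $(i,g)$.

If $g$ is not an input, it has a clause whose two gates are false at $a$. That clause gives a certificate in the core and in $H$.

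If $g$ is the input $z$, then $z\notin S_t(a)$. The site $a'=a+(z-a_{t+1})v_{r,r',t}$ is therefore good. It satisfies the equations and has $a'_{t+1}=z$. Thus $g$ is false at $a'$ and has the clause $(u_{t+1},u_{t+1})$ there. This again gives a certificate in the core and in $H$.

In every case one piece owns an infeasibility certificate, a contradiction. ∎
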